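# Short Periods Suffice in Active Learning: Near-Optimal Input Design for ARX Systems with a Period Linear in the Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how long the period of an input must be before a single periodic experiment on an ARX system is nearly as informative as any stationary excitation. Let $\tau$ be the peak group delay of the poles of the covariate dynamics. For a fixed stability margin, $\tau$ is of the order of the number of covariates. We show that a period of order $\tau/\sqrt\varepsilon$ recovers a fraction $1-\varepsilon$ of any attainable covariance in the semidefinite order. There is no further dependence on the number of inputs, on conditioning or on the design criterion. Thus, near-optimal excitation needs only a constant multiple of the period required for a nonsingular covariance. We give matching worst-case lower bounds, and a convex algorithm that needs an additional period of order $\tau\log\tau$.

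**Keywords:** Input Design, Periodic Excitation, Convex Optimization

## I. Introduction

Active learning algorithms for linear systems often excite the plant with an optimized periodic input [1], [2]. Such an input carries only one direction at each frequency, whereas an optimal spectrum may need many. The algorithms therefore double the period in every episode. Long periods are costly, since they enlarge the design problem and the burn-in time in [2, Theorem 2.6] grows with the period. In this work, we ask how short the period can be. We first review the related literature.

*Classical input design:* Optimizing over input spectra is a convex problem, and an optimal spectrum can be chosen with finitely many lines [3]. These lines need not lie on the frequency grid of a given period. Semidefinite relaxations for the design of a single signal were studied in [4].

*Active learning with periodic inputs:* The optimal rate in [2] is defined through a limit of growing periods. For symmetric, fully actuated systems with ordered poles $\lambda_i$, the analysis in [2] involves $\max_i i/(1-\lambda_i)$, which is a relative of our parameter $\tau$. In [5], the rank constraint is dropped and the eigenvectors of the solution are applied one after another. This takes one segment per input, and each segment has to outlast the transients. For ARX systems, [1, Theorem 2] states that the same relaxation is exact and that its leading eigenvectors are optimal. Remark 2 shows that this can fail at any period when there are several inputs.

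*Sparsification and rounding:* Spectral sparsification has been used to find sparse actuator schedules [6]. It limits the total number of vectors, while a periodic input allows only one at each frequency. Choosing one vector per group is the subject of selector versions [7] of the Kadison–Singer theorem [8]. These require every vector to be small relative to the total covariance, which fails for concentrated spectra.

### A. Contribution

We prove that every input spectrum $\Phi$ can be replaced by a real input $u$ of period $k$, with no more power, whose covariance satisfies

$$\Gamma(u)\succeq\Big(1-C\frac{\tau^2}{k^2}\Big)\Gamma(\Phi).$$

Here $C$ is universal and $\tau$ depends only on the poles (Theorem 2). The order $\tau^2/k^2$ cannot be improved for any number of inputs (Theorem 3). To our knowledge, no bound on the period that is linear in the model order was available for general multi-input systems, even at constant accuracy.

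The construction keeps the leading eigenvector at each frequency, as in [1], but passes the remainder on to the next frequency. This is a matrix version of sigma-delta quantization [9]. Alternating it with a semidefinite program gives the bound once $k\ge C\tau\log(2\tau)$ (Theorem 1). A fixed-point argument and a selector theorem then remove the logarithm.

### B. Notation

Universal constants are denoted by $C$ and may change between occurrences. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\rho(\cdot)$ for the spectral radius, $M^{\mathsf H}$ for the conjugate transpose and $\langle Z,S\rangle=\operatorname{Tr}(ZS)$. The positive part of a Hermitian matrix is $M_+$. Real parts are entrywise, and a prime denotes $d/d\omega$.

## II. Preliminaries and problem statement

Consider the ARX system

$$y_t=\sum_{i=1}^pA_iy_{t-i}+\sum_{i=1}^qB_iu_{t-i}+\Sigma_w^{1/2}w_t \tag{1}$$

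with $n_y$ outputs and $n_u$ inputs. The covariate $x_t\in\mathbb R^{n_x}$, where $n_x=pn_y+qn_u$, stacks the last $p$ outputs and the last $q$ inputs. As in [1], it obeys

$$x_{t+1}=\mathcal Ax_t+\mathcal B_uu_t+\mathcal B_ww_t .$$

The eigenvalues $\lambda_1,\dots,\lambda_{n_x}$ of $\mathcal A$ are the $pn_y$ autoregressive poles and $qn_u$ zeros.

**Assumption 1.** The system is asymptotically stable, i.e., $\rho:=\rho(\mathcal A)<1$.

We define the *peak group delay*

$$\tau:=\max_\omega\sum_{i=1}^{n_x}\frac{1-|\lambda_i|^2}{|e^{j\omega}-\lambda_i|^2}. \tag{2}$$

Each summand has mean one over the circle. Hence

$$n_u\le n_x\le\tau\le n_x\frac{1+\rho}{1-\rho}.$$

Let $F(\omega):=(e^{j\omega}I-\mathcal A)^{-1}\mathcal B_u$. A *spectrum* $\Phi$ is a finite measure on $[0,\pi]$ with values in the Hermitian positive semidefinite $n_u\times n_u$ matrices. Its power and steady-state covariance are

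$$|\Phi|:=\operatorname{Tr}\Phi([0,\pi]),\qquad \Gamma(\Phi):=\operatorname{Re}\int F\,d\Phi\,F^{\mathsf H}.$$

This covers all stationary inputs. For instance, white noise $I\,d\omega/\pi$ has power $n_u$, and its covariance is the controllability Gramian $W$.

A real $k$-periodic input $u$ has a spectrum with masses of rank at most one on the *grid* $\frac{2\pi}{k}\mathbb Z$. We write $\Gamma(u)$ for its covariance. Conversely, take distinct grid frequencies $\omega_\ell\in(0,\pi)$ and vectors $v=(v_\ell)$ in $\mathbb C^{n_u}$. The input

$$u_t=\sqrt2\operatorname{Re}\sum_\ell v_\ell e^{j\omega_\ell t} \tag{3}$$

has period $k$, masses $v_\ell v_\ell^{\mathsf H}$ and power $\|v\|^2$. We denote its covariance by $\Gamma(v)$. Powers and covariances add over disjoint sets of frequencies.

The *efficiency* $\eta_k$ of the period $k$ is the largest $\eta\in[0,1]$ with the following property. For every spectrum $\Phi$, some real $k$-periodic input $u$ of power at most $|\Phi|$ satisfies $\Gamma(u)\succeq\eta\,\Gamma(\Phi)$. Our goal is to bound $\eta_k$.

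This treats the usual criteria at once. Let $J$ be monotone and positively homogeneous, such as $\lambda_{\min}$, $\det^{1/n_x}$ or $1/\operatorname{Tr}((\cdot)^{-1})$. Let $\Sigma_0\succeq0$ collect past data and the effect of the noise. Then

$$J(\Sigma_0+\Gamma(u))\ge\eta_k\,J(\Sigma_0+\Gamma(\Phi)).$$

If $(\mathcal A,\mathcal B_u)$ is reachable, then $\eta_k=0$ for $k<n_x$, because $\operatorname{rank}\Gamma(u)\le k$ and $W\succ0$.

Finally, we recall a semidefinite description of spectra, based on an argument in [10]. The pairs $(\Gamma(\Phi),|\Phi|)$ are exactly the pairs $(\Xi_{xx},\operatorname{Tr}\Xi_{uu})$ with real

$$\Xi=\begin{bmatrix}\Xi_{xx}&\Xi_{xu}\\ \Xi_{ux}&\Xi_{uu}\end{bmatrix}\succeq0,\qquad \Xi_{xx}=[\mathcal A\ \ \mathcal B_u]\,\Xi\,[\mathcal A\ \ \mathcal B_u]^\top. \tag{4}$$

Indeed, the joint covariance of state and input satisfies (4). Conversely, factor $\Xi=[X;U][X;U]^\top$. Then (4) gives $\mathcal AX+\mathcal B_uU=XO$ for an orthogonal $O$. An orthonormal eigenbasis $Oo_i=e^{j\theta_i}o_i$ yields $Xo_i=F(\theta_i)Uo_i$. The masses $Uo_i(Uo_i)^{\mathsf H}$ at $|\theta_i|$, conjugated when $\theta_i<0$, form the required spectrum.

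## III. Input design with short periods

All covariances are supported on the reachable subspace, and restricting to it does not increase the sum in (2). Throughout this section, we therefore assume without loss of generality that $(\mathcal A,\mathcal B_u)$ is reachable.

The input is built in rounds, each with its own frequencies. Divide $[0,\pi]$ into $N$ consecutive cells $I_1,\dots,I_N$ of equal length. A *sweep of size $N$* is a sequence of distinct grid frequencies $\omega_1,\dots,\omega_{2N}$ such that $\omega_\ell$ and $\omega_{2N+1-\ell}$ lie in the interior of $I_\ell$ for $\ell\le N$. A sweep runs up and back down, with $|\omega_{\ell+1}-\omega_\ell|\le2\pi/N$.

If the sizes $N_i$ are powers of two, disjoint sweeps exist whenever

$$k\ge6\sum_iN_i. \tag{5}$$

To see this, choose the sweeps in order of decreasing size. A cell of length $\pi/N$ contains at least $k/(2N)-1$ interior grid points. The current and earlier sweeps together need at most $2\sum_iN_i/N$ of them.

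### A. Dual certificates

We test semidefinite inequalities against the set

$$\mathcal Z:=\{Z\in\mathbb R^{n_x\times n_x}:\ Z\succeq0,\ F(\omega)^{\mathsf H}ZF(\omega)\preceq I\ \text{for all }\omega\}.$$

It is convex, and it is compact since $\langle Z,W\rangle\le n_u$ and $W\succ0$.

The next lemma is a matrix relative of the Bernstein inequality for rational functions [11]. It holds in the trace norm, which is why no factor $n_u$ appears later.

**Lemma 1.** Let $Z\in\mathcal Z$ and $s>0$. Define $G:=I-F^{\mathsf H}ZF$ and $M:=s(sI+G)^{-1}$. Then, for all $\omega$,

$$\|W^{-1/2}F\|_F^2\le\tau,\qquad \|G'\|_1\le2\tau,\qquad \|M'\|_1\le\tau/\sqrt s .$$

*Proof.* Let $(A,B)$ be a stable reachable pair with Gramian $W_c$. Set $z=e^{j\omega}$ and $L=(zI-A)^{-1}$. From $BB^\top=W_c-AW_cA^\top$ and $LA=zL-I$ we obtain

$$LBB^\top L^{\mathsf H}=zLW_c+\bar zW_cL^{\mathsf H}-W_c .$$

Summing over the eigenvalues $\lambda$ of $A$, it follows that

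$$\|W_c^{-1/2}LB\|_F^2=\operatorname{Re}\operatorname{Tr}(2zL-I)=\sum_\lambda\frac{1-|\lambda|^2}{|z-\lambda|^2}. \tag{6}$$

This proves the first bound.

Since $G\succeq0$, the discrete-time Kalman–Yakubovich–Popov lemma [10] gives a real symmetric $P$ with

$$\operatorname{diag}(P-Z,\,I)-[\mathcal A\ \ \mathcal B_u]^\top P\,[\mathcal A\ \ \mathcal B_u]\succeq0 .$$

Factor this matrix as $[H\ D]^\top[H\ D]$ and set $g:=HF+D$. Because $\mathcal AF+\mathcal B_u=zF$, we have $g^{\mathsf H}g=G\preceq I$.

If $g$ is constant, the remaining bounds are trivial. Otherwise, take a minimal realization $(A,B,H_0,D)$ of $g$ with Gramians $W_c$ and $W_o$. Its poles are among the $\lambda_i$, counted with multiplicity. We have

$$g'=-jz\,\big(H_0LW_o^{-1/2}\big)\big(W_o^{1/2}W_c^{1/2}\big)\big(W_c^{-1/2}LB\big).$$

By (6), applied to $(A,B)$ and $(A^\top,H_0^\top)$, the outer factors have Frobenius norm at most $\sqrt\tau$. The norm of the middle factor is the Hankel norm of $g$, which is at most $\max_\omega\|g\|\le1$. Hölder's inequality gives $\|g'\|_1\le\tau$.

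The second bound now follows from $G'=g'^{\mathsf H}g+g^{\mathsf H}g'$. The third follows from

$$M'=-s(sI+G)^{-1}G'(sI+G)^{-1},$$

together with $\|M\|\le1$ and $\|g(sI+g^{\mathsf H}g)^{-1}\|\le1/(2\sqrt s)$. ∎

**Lemma 2.** Let $S$ be real symmetric with $\langle Z,S\rangle\le c$ for all $Z\in\mathcal Z$.

1. Some spectrum $\Psi$ with $|\Psi|\le c$ satisfies $\Gamma(\Psi)\succeq S$.
2. Given a sweep of size $N\ge4\pi\tau$, some spectrum $\Psi$ on $\{\omega_1,\dots,\omega_N\}$ with $|\Psi|\le2c$ satisfies $\Gamma(\Psi)\succeq S$.

*Proof.* Let $\Omega$ be the allowed set of frequencies and $c'$ the allowed power. The symmetric matrices dominated by an allowed $\Gamma(\Psi)$ form a closed convex set. If $S$ lies outside it, separation gives a nonzero $Z\succeq0$ with

$$\langle Z,S\rangle>c'\max_{\Omega}\|F^{\mathsf H}ZF\|.$$

By reachability, we can scale $Z$ so that the maximum of $\|F^{\mathsf H}ZF\|$ over all frequencies is one. Then $Z\in\mathcal Z$, which is a contradiction in the first case. In the second case, Lemma 1 shows that the maximum over $\Omega$ is at least $1-2\pi\tau/N\ge1/2$, which is again a contradiction. ∎

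### B. Convexified rounding

Fix a spectrum $\Phi$ with $|\Phi|=1$ and a sweep of size $N\ge n_u$. Let $R_\ell:=\Phi(I_\ell)$ for $\ell\le N$ and $R_\ell:=0$ for $\ell>N$. Starting from $K_0=0$, consider the recursion

$$Y_\ell=K_{\ell-1}+R_\ell,\qquad K_\ell=Y_\ell-E_\ell,\qquad \ell=1,\dots,2N. \tag{7}$$

The mass $E_\ell$ is placed at $\omega_\ell$, and $K_\ell$ is passed on. The *carry rule* takes $E_\ell=\psi_\ell\psi_\ell^{\mathsf H}$, where $\psi_\ell$ is a leading eigenvector of $Y_\ell$ with $\|\psi_\ell\|^2=\|Y_\ell\|$.

We use $\psi$ to linearize the non-convex requirement that an input has large power. With $\alpha:=3\pi\tau/N$, consider the following constraints on vectors $v_\ell$, a spectrum $V$ with masses $V_\ell$ at $\omega_\ell$, and a spectrum $\Psi$:

$$\begin{aligned}
&\operatorname{Re}\sum_\ell\psi_\ell^{\mathsf H}v_\ell\ge\tfrac12, && V_\ell\succeq v_\ell v_\ell^{\mathsf H},\\
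&\Gamma(V)+\Gamma(\Psi)\succeq\Gamma(\Phi),\quad && |V|+|\Psi|\le1+\alpha^2 .
\end{aligned} \tag{8}$$

By (4) and Schur complements, this is a semidefinite feasibility problem.

**Lemma 3.** Problem (8) is feasible. For any feasible point, let $\tilde v:=v/(2\|v\|)$, and let $\tilde\Phi$ be $\Psi$ plus the masses $V_\ell-\tilde v_\ell\tilde v_\ell^{\mathsf H}$ at $\omega_\ell$. Then $\tilde\Phi$ is a spectrum and

$$\Gamma(\tilde v)+\Gamma(\tilde\Phi)\succeq\Gamma(\Phi),\qquad \|\tilde v\|^2=\tfrac14,\qquad |\tilde\Phi|\le\tfrac34+\alpha^2. \tag{9}$$

*Proof.* We first bound the error of the carry rule. We then treat one certificate at a time and conclude by a minimax argument.

*Part 1: Error of the carry rule.* We have $K_\ell\succeq0$ and $\|K_\ell\|\le\|\psi_\ell\|^2$. Each of the last $N\ge n_u$ steps lowers the rank of a nonzero carry. Hence $K_{2N}=0$ and $\|\psi\|=1$.

Let $M(\omega)$ be any Hermitian function with $\|M'\|_1\le\kappa$. Summation by parts gives

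$$\sum_{\ell=1}^{2N}\langle M(\omega_\ell),E_\ell-R_\ell\rangle=\sum_{\ell=1}^{2N-1}\langle M(\omega_{\ell+1})-M(\omega_\ell),K_\ell\rangle .$$

The right-hand side has modulus at most $\frac{2\pi\kappa}{N}\sum_\ell\|K_\ell\|\le\frac{2\pi\kappa}{N}$. Moving the mass in $I_\ell$ to $\omega_\ell$ changes $\int\langle M,d\Phi\rangle$ by at most $\pi\kappa/N$ in total. Thus

$$\sum_\ell\psi_\ell^{\mathsf H}M(\omega_\ell)\psi_\ell\ge\int\langle M,d\Phi\rangle-\frac{3\pi\kappa}{N}. \tag{10}$$

*Part 2: A single certificate.* Define

$$\mathcal V:=\Big\{v:\ \|v\|\le1,\ \operatorname{Re}\sum_\ell\psi_\ell^{\mathsf H}v_\ell\ge\tfrac12\Big\}$$

and

$$f(v,Z):=\|v\|^2+\langle Z,\Gamma(\Phi)-\Gamma(v)\rangle .$$

Fix $Z\in\mathcal Z$, take $G$ from Lemma 1, and let $\sigma:=\int\langle G,d\Phi\rangle\ge0$. Then

$$f(v,Z)=1-\sigma+\sum_\ell v_\ell^{\mathsf H}G(\omega_\ell)v_\ell. \tag{11}$$

Choose $s:=4(\sigma+\alpha^2)$, $M:=s(sI+G)^{-1}$ and $v_\ell:=M(\omega_\ell)\psi_\ell$. Clearly $\|v\|\le1$. Since $M\succeq I-G/s$, Lemma 1 and (10) give

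$$\sum_\ell\psi_\ell^{\mathsf H}v_\ell\ge1-\frac{\sigma+\alpha\sqrt s}{s}\ge\frac12,$$

where we used $\alpha\sqrt s\le\alpha^2+s/4$. Therefore $v\in\mathcal V$. Moreover, $MGM\preceq\frac s4I$, so (11) yields $f(v,Z)\le1-\sigma+s/4=1+\alpha^2$.

*Part 3: All certificates at once.* The function $f$ is affine in $Z$. By (11), it is convex in $v$. Both $\mathcal V$ and $\mathcal Z$ are compact and convex. The minimax theorem thus gives a single $v\in\mathcal V$ with $f(v,Z)\le1+\alpha^2$ for all $Z\in\mathcal Z$.

By Lemma 2, some $\Psi$ with $|\Psi|\le1+\alpha^2-\|v\|^2$ satisfies $\Gamma(\Psi)\succeq\Gamma(\Phi)-\Gamma(v)$. With $V_\ell=v_\ell v_\ell^{\mathsf H}$, this solves (8).

Every feasible point has $\|v\|\ge1/2$, since $\|\psi\|=1$. Hence $V_\ell\succeq\tilde v_\ell\tilde v_\ell^{\mathsf H}$, and (9) follows from (8). ∎

Lemma 3 converts a quarter of the power into a periodic signal. The carry rule has an error of order $\tau/N$, but the conversion wastes only a power of order $\tau^2/N^2$. Algorithm 1 repeats this step.

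> **Algorithm 1** (Rounding a spectrum to a periodic input)
>
> **Require:** a spectrum $\Phi_0$ and disjoint sweeps of sizes $N_0,\dots,N_{r-1}$.
>
> For $i=0,\dots,r-1$:
> 1. Set $b_i=|\Phi_i|$. If $b_i=0$, stop and take all later quantities to be zero.
> 2. Apply the carry rule to $\Phi_i/b_i$ along sweep $i$.
> 3. Solve (8) for $\Phi_i/b_i$, and form $\tilde v$ and $\tilde\Phi$ as in Lemma 3.
> 4. Set $v^{(i)}=\sqrt{b_i}\,\tilde v$ and $\Phi_{i+1}=b_i\tilde\Phi$.
>
> **Return** the input $u$ given by (3) with all coefficients $v^{(i)}$.

For $\varepsilon\in(0,1]$, we let $N_i$ be the smallest power of two with

$$N_i\ge3\pi\tau\max\{5,\ 6\cdot0.95^i/\sqrt\varepsilon\}.$$

Then

$$\sum_{i<r}N_i\le6\pi\tau\,(5r+120/\sqrt\varepsilon). \tag{12}$$

Let $\alpha_i=3\pi\tau/N_i$ and $b_r=|\Phi_r|$. Since $\alpha_i\le1/5$, Lemma 3 gives $b_{i+1}\le(\frac34+\alpha_i^2)b_i\le0.8\,b_i$. Round $i$ uses the power $b_i/4\le b_i-b_{i+1}+\alpha_i^2b_i$, and

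$$\sum_i\alpha_i^2b_i\le\frac{\varepsilon b_0}{36}\sum_{i\ge0}\Big(\frac{0.8}{0.95^2}\Big)^i\le\frac{\varepsilon b_0}{4}.$$

Consequently, the output of Algorithm 1 satisfies

$$\Gamma(u)+\Gamma(\Phi_r)\succeq\Gamma(\Phi_0),\qquad b_r\le0.8^rb_0,\qquad \operatorname{power}(u)\le\Big(1+\frac\varepsilon4\Big)b_0. \tag{13}$$

This leads to our first main result.

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon\in(0,1]$, and let

$$k\ge C\tau\big(\varepsilon^{-1/2}+\log\tau\big).$$

For every spectrum $\Phi$, Algorithm 1 yields a real $k$-periodic input $u$ of power at most $|\Phi|$ with $\Gamma(u)\succeq(1-\varepsilon)\Gamma(\Phi)$. It solves $O(\log(2\tau/\varepsilon))$ semidefinite programs, each of size polynomial in $\tau/\sqrt\varepsilon$.

*Proof.* By scaling, assume $|\Phi|=1$. Let $\Phi_0$ be $\Phi$ plus white noise of power $\varepsilon/2$. Then $b_0=1+\varepsilon/2$ and

$$\Gamma(\Phi_0)=\Gamma(\Phi)+\frac{\varepsilon}{2n_u}W .$$

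Take the smallest $r$ with $0.8^r\le\varepsilon/(3n_u\tau)$. Since $n_u\le\tau$, we have $r=O(\log(2\tau/\varepsilon))$. By (5) and (12), the sweeps exist.

The first bound of Lemma 1 gives

$$\Gamma(\Phi_r)\preceq\tau b_rW\preceq\frac{\varepsilon}{2n_u}W .$$

Hence (13) yields $\Gamma(u)\succeq\Gamma(\Phi)$ with power at most $(1+\frac\varepsilon4)(1+\frac\varepsilon2)\le1+\varepsilon$. Dividing $u$ by $\sqrt{1+\varepsilon}$ finishes the proof. ∎

### C. A period of optimal order

The logarithm in Theorem 1 comes from making the remainder $\Phi_r$ small in every direction. To avoid it, we show that one sweep of size $C\tau$ dominates any spectrum at a constant cost in power.

We use the following strengthening of the Kadison–Singer theorem [12, Corollary 1.6]. For any finite family of vectors $z_i$, there are signs $\chi_i\in\{\pm1\}$ with

$$\Big\|\sum_i\chi_iz_iz_i^{\mathsf H}\Big\|\le4\,\Big\|\sum_i(z_iz_i^{\mathsf H})^2\Big\|^{1/2}. \tag{14}$$

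The next lemma is a selector result of the kind developed in [7]. We include its proof, which uses repeated halving as in [13].

**Lemma 4.** Let $h_\ell$ be finitely many real random vectors with finite supports, and let $Q=\sum_\ell\mathbb E[h_\ell h_\ell^\top]$. Suppose that always $h_\ell h_\ell^\top\preceq\delta Q$, where $\delta=10^{-5}$. Then one can choose a value of each $h_\ell$ such that $\sum_\ell h_\ell h_\ell^\top\succeq Q/2$.

*Proof.* Restrict to the range of $Q$ and change coordinates so that $Q=I$. Then $\|h_\ell\|^2\le\delta$.

For large $d$, approximate the law of each $h_\ell$ by a list of $2^d$ of its values, with repetitions. Let $S_d$ be $2^{-d}$ times the sum of $hh^\top$ over all entries of all lists. We can ensure $\|S_d-I\|\le1/4$.

Suppose that the lists have length $2^i$ with $i\ge1$, and that $\|S_i\|\le2$. Split each list into pairs $(h,\tilde h)$, and stack each pair into $z=[h;\tilde h]$. Since

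$$(zz^\top)^2\preceq4\delta\operatorname{diag}(hh^\top,\tilde h\tilde h^\top),$$

the right-hand side of (14) is at most $4\sqrt{8\delta2^i}$. Keep $h$ if the sign of its pair is positive, and keep $\tilde h$ otherwise. The two diagonal blocks in (14) give

$$\|S_{i-1}-S_i\|=2^{-i}\Big\|\sum\chi\,(hh^\top-\tilde h\tilde h^\top)\Big\|\le8\sqrt{8\delta}\,2^{-i/2}.$$

These bounds sum to less than $1/4$ over $i\ge1$. By induction, $\|S_i-I\|\le1/2$ down to $i=0$, where each list has one entry. ∎

**Lemma 5.** Let $\beta=10^{-6}$ and consider a sweep of size $N\ge224\,\tau/\beta$. For every spectrum $\Phi$, there are coefficients $v$ on this sweep with $\|v\|^2\le32|\Phi|$ and $\Gamma(v)\succeq\Gamma(\Phi)$.

*Proof.* Assume $|\Phi|=1$. We introduce a continuous version of the carry rule. A fixed point then provides a spectrum that dominates its own rounding errors, to which we apply Lemma 4.

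*Part 1: A continuous carry rule.* Let $\mathcal R$ be the compact convex set of spectra $R$ with masses $R_1,\dots,R_N$ at $\omega_1,\dots,\omega_N$ and $|R|\le4$. For $R\in\mathcal R$, run (7) with $R_\ell=0$ for $\ell>N$ and

$$E_\ell=(Y_\ell-s_\ell I)_+,\qquad\text{where } s_\ell\ge0\text{ solves } \operatorname{Tr}(Y_\ell-s_\ell I)_+=\beta s_\ell .$$

The function $s\mapsto\operatorname{Tr}(Y_\ell-sI)_+-\beta s$ has slope at most $-\beta$. Hence $s_\ell$ is unique, depends continuously on $Y_\ell$, and satisfies $s_\ell\le\|Y_\ell\|$. Further, $0\preceq K_\ell\preceq s_\ell I$, and

$$s_\ell\,ee^{\mathsf H}\preceq K_\ell\quad\text{for every unit vector } e \text{ in the range of } E_\ell. \tag{15}$$

The spectrum $E$ with masses $E_\ell$ at $\omega_\ell$ has power $\beta\sum_\ell s_\ell\le4$. For $\ell\ge N$, we have $s_{\ell+1}\le\|K_\ell\|\le s_\ell$. Therefore $s_{2N}\le4/(\beta N)$.

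*Part 2: Rounding errors.* Write $\Gamma_\ell(U):=\operatorname{Re}F(\omega_\ell)UF(\omega_\ell)^{\mathsf H}$ for $\ell\le2N$, and set $\Gamma_{2N+1}:=0$. Define

$$\Delta_\ell:=\Gamma_{\ell+1}(K_\ell)-\Gamma_\ell(K_\ell),\qquad D_\ell(R):=\sum_{i\le\ell}\Delta_i,\qquad D_0(R):=0 .$$

Summing (7) gives, for $1\le\ell\le2N$,

$$\Gamma_\ell(K_\ell)+\sum_{i\le\ell}\Gamma_i(E_i)=\sum_{i\le\ell}\Gamma_i(R_i)+D_{\ell-1}(R).$$

In particular,

$$\Gamma_\ell(K_\ell)\preceq\Gamma(R)+D_{\ell-1}(R),\qquad \Gamma(E)=\Gamma(R)+D_{2N}(R). \tag{16}$$

Let $c_\ell:=\max_{Z\in\mathcal Z}|\langle Z,\Delta_\ell\rangle|$. Lemma 1 gives $c_\ell\le4\pi\tau s_\ell/N$ for $\ell<2N$. Also $c_{2N}\le n_us_{2N}$. Hence

$$\sum_\ell c_\ell\le(4\pi+1)\frac{4\tau}{\beta N}\le\frac14 .$$

Apply the second part of Lemma 2 to every $\Delta_\ell$ and every $-\Delta_\ell$, and add the resulting spectra. We obtain a spectrum $R^\sharp$ on $\{\omega_1,\dots,\omega_N\}$ with $|R^\sharp|\le1$ and $\Gamma(R^\sharp)\succeq\pm D_\ell(R)$ for all $\ell$.

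*Part 3: A fixed point.* Consider the set-valued map

$$\mathcal T(R):=\{\tilde R\in\mathcal R:\ \Gamma(\tilde R)\succeq\Gamma(\Phi),\ \ \Gamma(\tilde R)\succeq\pm2D_\ell(R)\ \text{for all }\ell\}.$$

Lemma 2 gives $R^\Phi\in\mathcal R$ with $|R^\Phi|\le2$ and $\Gamma(R^\Phi)\succeq\Gamma(\Phi)$. Thus $R^\Phi+2R^\sharp\in\mathcal T(R)$, so the values of $\mathcal T$ are nonempty. They are convex, and the graph is closed because every $D_\ell$ is continuous.

By Kakutani's theorem, there is some $R\in\mathcal T(R)$. For this $R$, (16) yields

$$\Gamma(E)\succeq\tfrac12\Gamma(R)\succeq\tfrac12\Gamma(\Phi),\qquad \Gamma_\ell(K_\ell)\preceq\tfrac32\Gamma(R)\preceq3\Gamma(E). \tag{17}$$

*Part 4: One vector per frequency.* If $E_\ell=0$, set $v_\ell=0$. Otherwise, draw $e$ from an orthonormal eigenbasis of $E_\ell$, with probability proportional to its eigenvalue. Draw $\zeta\in\{1,j\}$ uniformly and independently, and set $v_\ell=\zeta\sqrt{\beta s_\ell}\,e$. Then $\mathbb E[v_\ell v_\ell^{\mathsf H}]=E_\ell$, and always $\|v\|^2=|E|\le4$.

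The real vectors $h_\ell:=\operatorname{Re}(F(\omega_\ell)v_\ell)$ satisfy

$$Q:=\sum_\ell\mathbb E[h_\ell h_\ell^\top]=\tfrac12\Gamma(E).$$

By (15) and (17),

$$h_\ell h_\ell^\top\preceq\Gamma_\ell(v_\ell v_\ell^{\mathsf H})\preceq\beta\,\Gamma_\ell(K_\ell)\preceq6\beta Q .$$

Lemma 4 therefore gives an outcome with

$$\Gamma(v)\succeq\sum_\ell h_\ell h_\ell^\top\succeq\tfrac14\Gamma(E)\succeq\tfrac18\Gamma(\Phi).$$

The coefficients $\sqrt8\,v$ have the claimed properties. ∎

We can now state the central result.

**Theorem 2.** Let Assumption 1 hold and let $\varepsilon\in(0,1]$. If $k\ge C\tau/\sqrt\varepsilon$, then $\eta_k\ge1-\varepsilon$. Equivalently, for all $k$,

$$\eta_k\ge1-C\frac{\tau^2}{k^2}.$$

*Proof.* Let $|\Phi|=1$. Take the smallest $r$ with $0.8^r\le\varepsilon/64$, so that $r\le C/\sqrt\varepsilon$. Let $N_r$ be the smallest power of two with $N_r\ge224\,\tau/\beta$. By (5) and (12), disjoint sweeps of sizes $N_0,\dots,N_r$ exist.

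Run Algorithm 1 with $\Phi_0=\Phi$ on the first $r$ sweeps. Then apply Lemma 5 to $\Phi_r$ on the last sweep. By (13), the combined input satisfies $\Gamma(u)\succeq\Gamma(\Phi)$. Its power is at most

$$1+\varepsilon/4+32\cdot0.8^r\le1+\varepsilon .$$

Dividing by $\sqrt{1+\varepsilon}$ proves the claim. ∎

**Remark 1.** For every reachable system, the shortest period $k^\star$ with efficiency at least $1/2$ satisfies

$$n_x\le k^\star\le C\frac{n_x}{1-\rho}.$$

For example, take $n_y=q=1$ and a fixed $\rho$. Then a period of order $p+n_u$ suffices, whereas $n_u$ consecutive segments that each outlast the $p$ lags have total length at least $pn_u$. The proofs use only stability and $\tau\ge n_u$. They therefore also cover the fully observed systems of [2], [5] when the input matrix has full column rank.

## IV. Examples and lower bounds

Two families of systems show that Theorem 2 is tight. In the first, the loss comes from the rank constraint. In the second, it comes from the frequency grid.

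**Theorem 3.** Let $a\in(0,1)$ and $k\ge1$.

1. For $n_y=n_u\ge2$ and $y_t=ay_{t-1}+u_{t-1}+w_t$, we have $\tau=n_x/(1-a)$ and
$$\eta_k\le\Big(1+\frac{a\tau^2}{4k^2}\Big)^{-1}.$$
2. For every $n_u\ge1$ and $p\ge\max\{2,n_u\}$, there is a system (1) with $n_y=q=1$, $\rho=a$ and $\tau=n_u+p\frac{1+a}{1-a}$ such that
$$\eta_k\le\Big(1+\frac{1}{256}\min\Big\{1,\frac{\tau^2}{k^2}\Big\}\Big)^{-1}.$$

*Proof. Part 1: Many directions at one frequency.* Write $m=n_u$. The poles $a$ and $0$ both have multiplicity $m$, so $\tau=2m/(1-a)$. Let $\Phi$ be the mass $I/m$ at $\omega=0$. The output block of $\Gamma(\Phi)$ is $\lambda^\star I$, with $\lambda^\star=1/(m(1-a)^2)$.

For a $k$-periodic input of power at most one, the output block is

$$S=\sum_{\ell=0}^{k-1}\frac{\check u_\ell\check u_\ell^{\mathsf H}}{\nu_\ell},\qquad \nu_\ell=(1-a)^2+4a\sin^2\frac{\pi\ell}{k},$$

where the normalized Fourier coefficients satisfy $\sum_\ell\|\check u_\ell\|^2\le1$. We may assume $\lambda:=\lambda_{\min}(S)>0$, which requires $k\ge m$.

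The numbers $\mu_\ell=\check u_\ell^{\mathsf H}S^{-1}\check u_\ell/\nu_\ell$ lie in $[0,1]$ and sum to $m$. They also satisfy $\lambda\mu_\ell\nu_\ell\le\|\check u_\ell\|^2$. Hence $1/\lambda$ is at least the sum of the $m$ smallest $\nu_\ell$. We use $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $\sum_{i=1}^m\lfloor i/2\rfloor^2\ge m(m^2-1)/12\ge m^3/16$ to obtain

$$\frac1\lambda\ge m(1-a)^2+\frac{am^3}{k^2}=\frac{1}{\lambda^\star}\Big(1+\frac{a\tau^2}{4k^2}\Big). \tag{18}$$

*Part 2: One direction between grid points.* Let the first input drive the output through $z^{-1}/(1-az^{-1})^p$, and let the other inputs have no effect on it. The value of $\tau$ follows from (2), and $\tau\le2p/(1-a)$.

Define the increasing bijection $\varphi$ of $[0,\pi]$ by

$$e^{-j\varphi(\omega)}=\frac{z^{-1}-a}{1-az^{-1}},\qquad z=e^{j\omega},$$

and set $\xi=\cos\varphi$. We have $\varphi'=(1+2a\xi+a^2)/(1-a^2)$. Thus $|\xi'|\ge\sqrt3/(4(1-a))$ wherever $\xi\in[0,\frac12]$.

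It follows that some $\xi_0\in[0,\frac12]$ has distance at least

$$\gamma:=\min\Big\{\frac18,\ \frac{1}{k(1-a)}\Big\}$$

from the images of all grid points under $\xi$. Indeed, if two images lie in $[0,\frac12]$, take the midpoint of two neighboring ones. Otherwise, this interval contains a gap of length $1/4$.

Let $T_d$ be the Chebyshev polynomial of degree $d=\lfloor p/2\rfloor\ge p/3$, and define

$$P(\xi):=1+T_d\Big(1+\tfrac12\gamma^2-\tfrac12(\xi-\xi_0)^2\Big).$$

Then $P\ge0$ on $[-1,1]$, $P\le2$ at the images of the grid, and $P(\xi_0)\ge2+d^2\gamma^2/2$. By the Fejér–Riesz theorem, $P(\cos\varphi)=|\Pi(e^{-j\varphi})|^2$ for a real polynomial $\Pi$ of degree at most $p$.

The covariates $[u_{t-1}]_1,y_{t-1},\dots,y_{t-p}$ span all transfer functions $z^{-1}\tilde\Pi(z^{-1})/(1-az^{-1})^p$ with real $\tilde\Pi$ of degree at most $p$. Hence some real vector $c$ satisfies

$$c^\top F=[z^{-1}\Pi(e^{-j\varphi}),\,0,\dots,0].$$

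Every $k$-periodic input of power at most one has $c^\top\Gamma(u)c\le2$. A unit mass in the first input, at the frequency with $\xi=\xi_0$, gives $P(\xi_0)$. Therefore $\eta_k\le(1+d^2\gamma^2/4)^{-1}$. The claim follows from $d\gamma\ge\frac18\min\{1,\tau/k\}$. ∎

**Remark 2.** The first family contradicts [1, Theorem 2]. Up to normalization, its spectrum $\Phi$ is feasible for the relaxation [1, (18)] at every period. Take the past data $\Sigma_0=\operatorname{diag}(0,\mu I)$. As $\mu\to\infty$, the relaxed E-optimal value tends to $\lambda^\star$, while (18) bounds the value of every periodic input away from $\lambda^\star$.

Moreover, $\Phi$ is the only spectrum of power at most one whose output block dominates $\lambda^\star I$, so the relaxed solutions converge to $\Phi$. Keeping one eigenvector per frequency thus gives a value tending to zero, although the periodic optimum stays bounded away from zero for $k\ge n_u$. The step that fails in [1] fixes the minimizing vector $v_*$, which in fact depends on the design.

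## V. Conclusion

We showed that a period of order $\tau/\sqrt\varepsilon$ is sufficient, and in the worst case necessary, for one periodic input to recover a fraction $1-\varepsilon$ of any stationary design. For a fixed accuracy and stability margin, this period is linear in the number of covariates.

The results concern the steady-state covariance of a given model, such as the current estimate in an active learning scheme. We did not optimize the constants, and those obtained here are too large to select a period in practice. The last round in Theorem 2 is also non-constructive. It remains open to find the best constant and to remove the term $\tau\log\tau$ from Theorem 1 with an efficient algorithm.
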